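\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{THE}{Theorem}[section]
\newtheorem{PRO}[THE]{Proposition}
\newtheorem{LEM}[THE]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathcal S_p}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\G}{\boldsymbol\Gamma}
\newcommand{\tx}{\tilde{\mathbf x}}
\newcommand{\z}{\mathbf z}
\newcommand{\bR}{\mathbf R}
\newcommand{\W}{\mathbf W}
\newcommand{\Z}{\mathbf Z}
\begin{document}
\title{Guaranteed Power of Rank Score Tests in the Linear Model with Autoregressive Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the local power that the autoregression rank score test of no regression guarantees over all stationary AR($p$) errors. The regressors are bounded, with convergent autocovariances and no trend or periodic component. The innovations have a positive density, finite variance and finite Fisher information. The limit law of the criterion then holds uniformly over the whole stationarity region. For one regressor, the guaranteed power is governed by the least of $p+1$ linear combinations of its autocorrelations. If this number is negative, then at some stationary autoregression the local power equals the level. This failure is absent at every order if and only if the autocorrelations form a Hausdorff moment sequence. For one regressor with nonsingular autocorrelation matrix, a modified test has local power free of the autoregression. It estimates no nuisance parameter, and with optimal scores it is asymptotically maximin.
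\end{abstract}

\section{Introduction}
When the errors of a linear model are autoregressive, their parameters are usually unknown and of no interest in themselves. Rank scores offer a way to eliminate them. The regression rank scores are due to Gutenbrunner and Jure\v{c}kov\'a (1992), and Gutenbrunner et al.\ (1993) derived tests from them. Koul and Saleh (1995) and Hallin and Jure\v{c}kov\'a (1999) carried the theory over to a fixed stationary autoregression. Arslan et al.\ (2020) used the autoregression rank scores to test the absence of regression without estimating the autoregression; see also Jure\v{c}kov\'a et al.\ (2023). The corresponding estimator was studied by Jure\v{c}kov\'a, Koul and Picek (2026).

A test which leaves the autoregression unspecified should be judged at the least favourable autoregression. Preinerstorfer and P\"otscher (2016) took this view of the autocorrelation corrected $F$-tests. They showed that, for a fixed sample size, these tests typically have size one or infimal power zero. An asymptotic analysis of the worst case needs limit theorems which are uniform up to the boundary of the stationarity region, in the sense of Mikusheva (2007). For least squares, the coefficients of centered stationary regressors are known to keep their usual limit under unit roots (Sims et al., 1990). Rank scores and quantiles under a single unit root were treated by Hasan and Koenker (1997) and Koenker and Xiao (2004).

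In the present paper we ask what power the test of Arslan et al.\ (2020) guarantees, and for which regressors it guarantees any. We consider bounded regressors with convergent autocovariances, and innovations with a positive density, finite variance and finite Fisher information. The statements that are uniform over the whole stationarity region also require that the regressors contain no trend or periodic component.

In Section 4 we obtain the limit law of the criterion uniformly in the autoregression. Any number of real, complex or multiple roots may approach the unit circle at any rates, and the scores may be unbounded. The noncentrality parameter depends on the autoregression, which corrects Theorem 4.1(ii) of Arslan et al.\ (2020). In Section 5 we find the worst case explicitly for one regressor, and for several regressors with symmetric cross-covariances. For such regressors, the test has nontrivial local power under all stationary autoregressions of all orders exactly when their correlogram is a mixture of AR(1) correlograms. Here we use the convex hull of the stable polynomials, found in control theory by Fam and Meditch (1978); see Blondel et al.\ (2012) for related extremal problems. Section 6 gives an asymptotically maximin test for one regressor, and Section 7 proves the underlying representation of the rank scores.

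\section{Statement of the model}
We observe
\begin{equation}\label{model}
y_t=\beta_0+\mathbf x_t^\top\bb+\varepsilon_t,\qquad t=1-p,\ldots,n,
\end{equation}
where the regressors $\mathbf x_t=\mathbf x_{nt}\in\mathbb R^s$ are nonrandom, and $s,p\ge1$ are fixed. The errors form the stationary solution of
\begin{equation}\label{ar}
\Phi(B)\varepsilon_t=u_t,\quad t\in\mathbb Z,\qquad
\Phi(z)=1-\sum_{j=1}^p\varphi_jz^j=\prod_{i=1}^p(1-\lambda_iz).
\end{equation}
Here $B$ is the backshift operator. The polynomial $\Phi$ ranges over the stationarity region $\Sp$, defined by $|\lambda_i|<1$ for all $i$. We allow $\lambda_i=0$, so that $\Sp\subset\mathcal S_{p+1}$. An intercept in (\ref{ar}) would be absorbed by $\beta_0$. The innovations $u_t$ are i.i.d.\ with a fixed distribution function $F$ and density $f$, and we assume:
\begin{itemize}
\item[\bf(F1)] $f$ is positive and absolutely continuous, and $\mathcal I=\E\ell^2(u_1)<\infty$, where $\ell=-f'/f$.
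\item[\bf(F2)] $\E u_1=0$ and $\E u_1^2=\sigma^2<\infty$.
\end{itemize}
Put $\bar{\mathbf x}=n^{-1}\sum_{t=1}^n\mathbf x_t$. Let $\tx_t=\mathbf x_t-\bar{\mathbf x}$ for $1-p\le t\le n$, and $\tx_t=\mathbf 0$ for $t\le-p$. The conditions on the regressors are:
\begin{itemize}
\item[\bf(X1)] $\sup_{n,t}\|\mathbf x_{nt}\|<\infty$.
\item[\bf(X2)] $n^{-1}\sum_{t=1}^n\tx_t\tx_{t-j}^\top\to\G_j$ for $j=0,\ldots,p$, and $\G_0$ is positive definite.
\item[\bf(X3)] $\sup_\omega\big\|\sum_{t=1}^n\tx_te^{\mathrm i\omega t}\big\|=o(n)$.
\end{itemize}
Condition (X3) excludes trends and periodic components. By van der Corput's inequality, it holds under (X1) whenever all the limits $\G_j$, $j\ge0$, exist and $\G_j\to\mathbf 0$.

We test $\mathbf H_0:\bb=\mathbf 0$, with $\beta_0$ and $\Phi\in\Sp$ unspecified, against the local alternatives
\[
\mathbf K_n:\ \bb=n^{-1/2}\G_0^{-1/2}\bz,\qquad \bz\in\mathbb R^s .
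\]
Let $\bR_j=\G_0^{-1/2}\G_j\G_0^{-1/2}$ be the autocorrelation matrices of the regressors. They are written $r_j$ if $s=1$. For a polynomial $P(z)=\sum_jp_jz^j$ put $\bR(P)=\sum_jp_j\bR_j$. In particular,
\begin{equation}\label{R}
\bR(\Phi)=\mathbf I-\varphi_1\bR_1-\cdots-\varphi_p\bR_p .
\end{equation}

\section{Rank tests for $\mathbf H_0$}
Let $\mathbf Y$ have the rows $(1,y_{t-1},\ldots,y_{t-p})$, $t=1,\ldots,n$, and let $\mathbf H$ be the orthogonal projection on its column space. The autoregression rank scores $\widehat{\mathbf a}(\alpha)$, $0<\alpha<1$, are a measurable solution of
\begin{equation}\label{LP}
\sum_{t=1}^ny_t\hat a_t(\alpha)=\max,\qquad
\mathbf Y^\top\big(\widehat{\mathbf a}(\alpha)-(1-\alpha)\mathbf 1\big)=\mathbf 0,\qquad
\widehat{\mathbf a}(\alpha)\in[0,1]^n .
\end{equation}
The score generating function satisfies:
\begin{itemize}
\item[\bf(J)] $J$ is nondecreasing and nonconstant on $(0,1)$, $\int_0^1J=0$, and $|J(\alpha)|\le C(\alpha(1-\alpha))^{-\delta}$ for some $\delta<\frac12$.
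\end{itemize}
This covers the Wilcoxon, van der Waerden and median scores. Put
\[
\hat b_t=\int_0^1\big(\hat a_t(\alpha)-(1-\alpha)\big)\,dJ(\alpha),
\]
which is the usual score $-\int J\,d\hat a_t$ integrated by parts. Further, let $A^2=\int_0^1J^2$ and
\[
\gamma=\E\big[J(F(u_1))\ell(u_1)\big]=\int_0^1f(F^{-1}(\alpha))\,dJ(\alpha)>0,\qquad e_J=\gamma^2/A^2 .
\]
For an $n\times s$ matrix $\mathbf C$ with rows $\mathbf c_t^\top$ define
\begin{equation}\label{T}
\mathbf S_n=n^{-1/2}\mathbf C^\top(\mathbf I-\mathbf H)\widehat{\mathbf b},\quad
\mathbf Q_n=n^{-1}\mathbf C^\top(\mathbf I-\mathbf H)\mathbf C,\quad
T_n(\mathbf C)=\mathbf S_n^\top\mathbf Q_n^{-1}\mathbf S_n/A^2,
\end{equation}
with $T_n(\mathbf C)=0$ if $\mathbf Q_n$ is singular. Note that $\mathbf H\widehat{\mathbf b}=\mathbf 0$.

The criterion $\mathcal T_n$ of Arslan et al.\ (2020) corresponds to $\mathbf c_t=\mathbf x_t$, or equivalently to $\mathbf c_t=\tx_t$. The test of level $\tau\in(0,1)$ rejects when the criterion exceeds the quantile $\chi^2_s(1-\tau)$. The law of (\ref{T}) does not depend on $\beta_0$, and we write $P_{\Phi,\bz}$ for the probability under $\mathbf K_n$. Let $\chi^2_{s,\eta}$ be a noncentral $\chi^2_s$ variable with noncentrality parameter $\eta$, and put
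\[
\Pi(\eta)=P\big(\chi^2_{s,\eta}>\chi_s^2(1-\tau)\big).
\]
The function $\Pi$ is continuous and strictly increasing, and $\Pi(0)=\tau$.

\section{Uniform asymptotic behavior of the test of $\mathbf H_0$}
\begin{THE}\label{T1}
Assume (F1), (F2), (J), (X1) and (X2), and let $L<\infty$.
\begin{itemize}
\item[(i)] If (X3) holds, then
\begin{equation}\label{unif}
\sup_{\Phi\in\Sp}\ \sup_{\|\bz\|\le L}\ \sup_x\Big|P_{\Phi,\bz}(\mathcal T_n\le x)-P\big(\chi^2_{s,\eta(\Phi,\bz)}\le x\big)\Big|\to0,
\end{equation}
where $\eta(\Phi,\bz)=e_J\|\bR(\Phi)\bz\|^2$.
\item[(ii)] Without (X3), relation (\ref{unif}) holds with $\Sp$ replaced by any of its compact subsets.
\end{itemize}
\end{THE}
Under (X3), therefore, the size of the test over the whole of $\mathbf H_0$ tends to $\tau$. The exponential tails required by Arslan et al.\ (2020) are not needed, while (X1) is stronger than their moment condition on the regressors.

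In our notation, their Theorem 4.1(ii) states the noncentrality parameter $e_J\|\bz\|^2$. This agrees with (\ref{unif}) for all $\Phi$ and $\bz$ only if $\G_1=\cdots=\G_p=\mathbf 0$. The reason is that the alternative shifts the innovations by $(\Phi(B)\mathbf x_t)^\top\bb$, whereas the test looks in the direction of $\mathbf x_t$. The factor $\bR(\Phi)$ is also absent from the linearity formula (3.9) of Jure\v{c}kov\'a, Koul and Picek (2026). It equals $\mathbf I$ for the independent regressors of their simulation study.

The theorem rests on the following representation, proved in Section 7.
\begin{PRO}\label{P}
Assume (F1), (F2) and (J). Let $\mathbf H_0$ hold with $\Phi=\Phi_n\in\Sp$, where each $n(1-|\lambda_{ni}|)$ has a limit in $[0,\infty]$. Let $c_t=c_{nt}$ be uniformly bounded real numbers with $\sum_{t=1}^nc_t=0$. Suppose that either $\sup_\omega|\sum_{t=1}^nc_te^{\mathrm i\omega t}|=o(n)$, or all $p$ limits are infinite. Then, with $\mathbf c=(c_1,\ldots,c_n)^\top$,
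\[
n^{-1/2}\sum_{t=1}^nc_t\big(\hat b_t-J(F(u_t))\big)=o_p(1),\qquad n^{-1}\|\mathbf H\mathbf c\|^2=o_p(1).
\]
The same is true if $n$ runs through a subsequence.
\end{PRO}

\begin{proof}[Proof of Theorem \ref{T1}]
It suffices to show that every sequence $(\Phi_n,\bz_n)$ has a subsequence along which the distance in (\ref{unif}) tends to zero. The coefficients of polynomials in $\Sp$ are bounded. We may thus assume that $\Phi_n\to\Phi_\infty$, that $\bz_n\to\bz$, and that each $n(1-|\lambda_{ni}|)$ has a limit. In case (ii) all these limits are infinite.

For later use, consider any bounded $\mathbf c_t$ with $\sum\mathbf c_t=\mathbf 0$ and $n^{-1}\sum\mathbf c_t\mathbf c_t^\top\to\boldsymbol\Sigma$, where $\boldsymbol\Sigma$ is positive definite. In case (i), let the $\mathbf c_t$ satisfy (X3). Under $\mathbf H_0$, Proposition \ref{P} gives
\[
\mathbf S_n=n^{-1/2}\sum_{t=1}^n\mathbf c_tJ(F(u_t))+o_p(1),\qquad \mathbf Q_n=\boldsymbol\Sigma+o_p(1).
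\]
Under $\mathbf K_n$, the observations $y_{1-p},\ldots,y_n$ are those of the null model with intercept $\beta_0+\bar{\mathbf x}^\top\bb$ and with innovations $u_t+\mu_t$, where
\[
\mu_t=(\Phi_n(B)\tx_t)^\top\bb,\qquad t\le n.
\]
Here $\mu_t=0$ for $t\le-p$, $\max|\mu_t|=O(n^{-1/2})$, and $\sum\mu_t^2$ converges. Local asymptotic normality for location shifts (H\'ajek and \v{S}id\'ak, 1967, Chapter VI) gives, under $\mathbf H_0$,
\begin{equation}\label{LAN}
\sum_t\log\frac{f(u_t-\mu_t)}{f(u_t)}=\sum_t\mu_t\ell(u_t)-\frac{\mathcal I}2\sum_t\mu_t^2+o_p(1).
\end{equation}
By the central limit theorem and Le Cam's lemmas, the alternatives are contiguous. Under them $\mathbf Q_n\to\boldsymbol\Sigma$ in probability, and $\mathbf S_n\to N(\gamma\mathbf g,A^2\boldsymbol\Sigma)$ in distribution whenever $\mathbf g=\lim n^{-1/2}\sum_{t=1}^n\mathbf c_t\mu_t$ exists. Hence
\begin{equation}\label{gen}
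T_n(\mathbf C)\to\chi^2_{s,\eta}\ \text{ in distribution},\qquad \eta=e_J\,\mathbf g^\top\boldsymbol\Sigma^{-1}\mathbf g .
\end{equation}
For $\mathbf c_t=\tx_t$ we have $\boldsymbol\Sigma=\G_0$ and $\mathbf g=\G_0^{1/2}\bR(\Phi_\infty)\bz$. Thus $\eta=\lim\eta(\Phi_n,\bz_n)$, and P\'olya's theorem gives the uniformity in $x$.
\end{proof}

\section{Guaranteed power of the test of $\mathbf H_0$}
The \emph{guaranteed power} of a test at distance $L>0$ is the infimum of its power over $\beta_0\in\mathbb R$, $\Phi\in\Sp$ and $\|\bz\|=L$. We say that the test is \emph{blind} at $\Phi\in\Sp$ if there is $\bz\ne\mathbf 0$ such that, at this fixed $\Phi$, its power against every multiple of $\bz$ tends to $\tau$. Both notions concern local alternatives. Put
\[
P_{k,p}(z)=(1-z)^k(1+z)^{p-k},\qquad k=0,\ldots,p,
\]
\[
m_p=\min_{0\le k\le p}\ \min_{\|\bz\|=1}\bz^\top\bR(P_{k,p})\bz,\qquad
\kappa_p=\inf_{\Phi\in\Sp}\ \min_{\|\bz\|=1}\|\bR(\Phi)\bz\| .
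\]
For $s=1$, the number $m_p$ is the least of $p+1$ integer combinations of $1,r_1,\ldots,r_p$.

\begin{THE}\label{T2}
Assume (F1), (F2), (J), (X1) and (X2).
\begin{itemize}
\item[(i)] We have $\kappa_p\ge\max(m_p,0)$. Under (X3), the guaranteed power of the test based on $\mathcal T_n$ tends to $\Pi(e_JL^2\kappa_p^2)$.
\item[(ii)] Let $\G_1,\ldots,\G_p$ be symmetric, as they are for $s=1$. Then $\kappa_p=\max(m_p,0)$. The test is blind at some $\Phi\in\Sp$ if and only if $m_p<0$.
\item[(iii)] Let the limits $\G_j$ exist and be symmetric for all $j\ge0$. The test of order $p$ is blind at no point of $\Sp$, for every $p\ge1$, if and only if
\begin{equation}\label{Haus}
\bR_j=\int_{[-1,1]}r^j\,\boldsymbol\nu(dr),\qquad j=0,1,\ldots,
\end{equation}
for a measure $\boldsymbol\nu$ with values in the positive semidefinite matrices. In this case $\kappa_p$ is nonincreasing in $p$ and tends to the least eigenvalue of $\boldsymbol\nu(\{0\})$. Otherwise the test is blind at some point of $\Sp$ for all sufficiently large $p$.
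\end{itemize}
\end{THE}
For $s=1$, condition (\ref{Haus}) says that the correlogram of the regressor is a mixture of the AR(1) correlograms $r^j$, $-1\le r\le1$. Square integrable functions of a stationary reversible Markov chain have this property. The mass $\boldsymbol\nu(\{0\})$ is the share of white noise in the mixture, and it alone determines the power that can be guaranteed at all orders.

\begin{proof}
We first recall the description of Fam and Meditch (1978), with its short proof. For real and for complex $\lambda$, respectively,
\begin{align*}
1-\lambda z&=\tfrac{1+\lambda}2(1-z)+\tfrac{1-\lambda}2(1+z),\\
(1-\lambda z)(1-\bar\lambda z)&=\tfrac{|1+\lambda|^2}4(1-z)^2+\tfrac{1-|\lambda|^2}2(1-z)(1+z)+\tfrac{|1-\lambda|^2}4(1+z)^2 .
\end{align*}
Multiplying the factors of any $\Phi\in\Sp$, we obtain
\begin{equation}\label{hull}
\Phi=\sum_{k=0}^p\pi_kP_{k,p},\qquad \pi_k>0,\quad \sum_k\pi_k=\Phi(0)=1 .
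\end{equation}
Each $P_{k,p}$ is the limit of $P_{k,p}(\rho z)\in\Sp$ as $\rho\uparrow1$. The function $m(\Phi)=\min_{\|\bz\|=1}\bz^\top\bR(\Phi)\bz$ is continuous and concave. Therefore
\begin{equation}\label{mp}
m_p=\inf_{\Phi\in\Sp}m(\Phi),
\end{equation}
and in particular $m_p$ is nonincreasing in $p$.

(i) For unit $\bz$ we have $\|\bR(\Phi)\bz\|\ge\bz^\top\bR(\Phi)\bz$, so (\ref{mp}) gives the inequality. The limit follows from Theorem \ref{T1}(i).

(ii) By Theorem \ref{T1}(ii), the test is blind at $\Phi$ exactly when $\bR(\Phi)$ is singular. Under symmetry, $m(\Phi)$ is the least eigenvalue of $\bR(\Phi)$.

Let $m_p<0$, and choose $\Phi\in\Sp$ with $m(\Phi)<0$. The polynomials $\Phi(\rho z)$, $0\le\rho\le1$, belong to $\Sp$, and $m=1$ at $\rho=0$. Hence $m$ vanishes at one of them. The test is blind there, and $\kappa_p=0$.

Let $m_p\ge0$. Then every $\bR(\Phi)$ is positive semidefinite, its least singular value is $m(\Phi)$, and $\kappa_p=m_p$. Suppose that $\bR(\Phi)\bz=\mathbf 0$ for some $\Phi\in\Sp$. The weights in (\ref{hull}) are positive, so $\bz^\top\bR(P_{k,p})\bz=0$ for all $k$. Applying (\ref{hull}) to the polynomial $1\in\Sp$, we get $\|\bz\|^2=\bz^\top\bR(1)\bz=0$. Thus the test is nowhere blind.

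(iii) By (ii), the absence of blindness at all orders means that, for every $\bz$, the linear functional $P\mapsto\bz^\top\bR(P)\bz$ is nonnegative on all $(1-z)^k(1+z)^l$, $k,l\ge0$. By the theorem of Hausdorff (1923), a linear functional on the polynomials has this property if and only if it is the integral with respect to a finite nonnegative measure on $[-1,1]$. Call this measure $\nu_{\bz}$.

Polarization then gives a symmetric matrix $\boldsymbol\nu$ of signed measures satisfying (\ref{Haus}). The measure $\bz^\top\boldsymbol\nu\bz$ has the same moments as $\nu_{\bz}$, and hence equals it. So $\boldsymbol\nu$ is positive semidefinite. Conversely, (\ref{Haus}) implies $m_p\ge0$, because $P_{k,p}\ge0$ on $[-1,1]$. If (\ref{Haus}) fails, then one $m_p$ is negative, and so are all the following ones.

Finally, under (\ref{Haus}) each $\bR(P_{k,p})-\boldsymbol\nu(\{0\})$ is positive semidefinite, while
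\[
\bR(P_{k,2k})=\int(1-r^2)^k\boldsymbol\nu(dr)\to\boldsymbol\nu(\{0\})\quad\text{as }k\to\infty.
\]
Since $\kappa_p=m_p$ is nonincreasing, this identifies its limit.
\end{proof}

Some typical cases with $s=1$ are the following.
\begin{itemize}
\item[(a)] \emph{Second order errors.} For $p=1$ the test is never blind. For $p=2$ it is blind somewhere if and only if $1+r_2<2|r_1|$. With the monthly seasonal regressor $x_t=\cos(\pi t/6)$, it is blind on the segment $\sqrt3\,\varphi_1+\varphi_2=2$ of $\mathcal S_2$. This segment contains the point $(\frac32,\,2-\frac32\sqrt3)\approx(1.5,-0.6)$.
\item[(b)] \emph{Moving average regressor.} If $r_j=0$ for $j\ge2$, then $m_p=1-p|r_1|$. For $r_1=\frac12$ the test is blind at $\Phi(z)=(1-\frac23z)^3$.
\item[(c)] \emph{Markov regressor.} If $r_j=r^j$ with $|r|<1$, the test is never blind, but $\kappa_p=(1-|r|)^p$.
\end{itemize}
The symmetry in (ii) and (iii) cannot be omitted. Let $s=2$ and $\bR_j=\mathbf M^j$, where $2\mathbf M$ is the rotation by a right angle. Then $\bR(\Phi)=\Phi(\mathbf M)$ is nonsingular for every stationary $\Phi$, although $m_4\le\mathrm{Re}\,(1+\mathrm i/2)^4<0$.

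\section{An asymptotically maximin test}
The dependence of the power on $\Phi$ can be removed by an operation on the regressors alone. Let $\mathbf c_t^\circ$, $t=1,\ldots,n$, be the least squares residuals of $\mathbf x_t$ on $1,\mathbf x_{t-1},\ldots,\mathbf x_{t-p}$. Let $\mathcal T_n^\circ$ be the criterion (\ref{T}) with $\mathbf c_t=\mathbf c_t^\circ$; the rank scores remain those of (\ref{LP}). Treating the lagged regressors as free nuisance terms goes back to Durbin (1960). We assume:
\begin{itemize}
\item[\bf(X4)] The block matrix $(\G_{j-i})_{i,j=0}^p$, where $\G_{-j}=\G_j^\top$, is positive definite.
\end{itemize}
Then $n^{-1}\sum\mathbf c_t^\circ\mathbf c_t^{\circ\top}$ tends to a positive definite Schur complement $\boldsymbol\Sigma_p$ of this matrix. Put $\mathbf V_p=\G_0^{-1/2}\boldsymbol\Sigma_p\G_0^{-1/2}$. For $s=1$ this is a number $V_p\in(0,1]$, the relative error variance in predicting the regressor from its $p$ lags.

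\begin{THE}\label{T3}
Assume (F1), (F2), (J) and (X1)--(X4).
\begin{itemize}
\item[(i)] Relation (\ref{unif}) holds for $\mathcal T_n^\circ$ with the noncentrality parameter $e_J\,\bz^\top\mathbf V_p\bz$, which does not depend on $\Phi$.
\item[(ii)] Let $s=1$. The guaranteed power of the test based on $\mathcal T_n^\circ$ tends to $\Pi(e_JL^2V_p)$, and $\kappa_p^2\le V_p^2$. Hence this limit is strictly greater than that for $\mathcal T_n$, unless $r_1=\cdots=r_p=0$.
\item[(iii)] Let $s=1$. Consider any sequence of tests whose rejection probability has upper limit at most $\tau$ at each point of $\mathbf H_0$. The upper limit of its guaranteed power is at most $\Pi(\mathcal IL^2V_p)$. If $J$ is a positive multiple of $\ell\circ F^{-1}$, the test based on $\mathcal T_n^\circ$ attains this bound.
\end{itemize}
\end{THE}
Thus the Wilcoxon, van der Waerden and median versions are asymptotically maximin for logistic, normal and double exponential innovations, respectively. The least favourable autoregression of the errors is the Yule--Walker autoregression of the regressor.

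In case (b) above, with $r_1=\frac12$ and $p=3$, the factor $\kappa_p^2=0$ is replaced by $V_p=\frac58$. In case (c), with $r=\frac12$ and $p=4$, the factor $\frac1{256}$ is replaced by $\frac34$. The optimality concerns the worst case only; at $\Phi=1$, for instance, $\mathcal T_n$ is at least as powerful as $\mathcal T_n^\circ$.

\begin{proof}
(i) By (X4), we have $\mathbf c_t^\circ=\tx_t-\sum_{j=1}^p\mathbf M_{nj}\tx_{t-j}+O(n^{-1})$ uniformly in $t$, with convergent matrices $\mathbf M_{nj}$. So the $\mathbf c_t^\circ$ are bounded and satisfy (X3). They sum to zero and are orthogonal to the lagged regressors. Therefore, for every $\Phi$,
\[
\sum_{t=1}^n\mathbf c_t^\circ(\Phi(B)\tx_t)^\top=\sum_{t=1}^n\mathbf c_t^\circ\mathbf c_t^{\circ\top}.
\]
Now (\ref{gen}) applies with $\boldsymbol\Sigma=\boldsymbol\Sigma_p$ and $\mathbf g=\boldsymbol\Sigma_p\G_0^{-1/2}\bz$.

(ii) The limit follows from (i). Let the coefficients of $\Phi^*$ solve the Yule--Walker equations $\sum_j\varphi^*_jr_{|i-j|}=r_i$, $i=1,\ldots,p$. As the matrix $(r_{|i-j|})_{i,j=0}^p$ is positive definite, we have $\Phi^*\in\Sp$ and $V_p=1-\sum_j\varphi_j^*r_j$ (Brockwell and Davis, 1991, \S8.1). Thus $\kappa_p\le|\bR(\Phi^*)|=V_p$. Moreover, $V_p=1$ only if $r_1=\cdots=r_p=0$.

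(iii) Take $\Phi=\Phi^*$. Compare the null point $\beta_0=0$ with the two alternatives $\zeta=\pm L$, $\beta_0=-\bar x\beta$. For these, $\sum\mu_t^2\to L^2V_p$. Put $\eta=\mathcal IL^2V_p$ and let $N$ be standard normal. By (\ref{LAN}), the likelihood ratio $\mathcal L_n$ of the equal mixture of the two alternatives satisfies, under the null point,
\[
\mathcal L_n\to\mathcal L=e^{-\eta/2}\cosh(\sqrt\eta\,N)\quad\text{in distribution}.
\]
Since $\E\mathcal L_n=\E\mathcal L=1$, the $\mathcal L_n$ are uniformly integrable. Choose $x$ with $P(\mathcal L>x)=\tau$, so that $\mathcal L>x$ exactly when $N^2>\chi_1^2(1-\tau)$. For the given tests $\phi_n$ we have $\phi_n\mathcal L_n\le x\phi_n+(\mathcal L_n-x)^+$. Hence their average power at the two alternatives satisfies
\[
\limsup\E\phi_n\mathcal L_n\le x\tau+\E(\mathcal L-x)^+=\E\,\mathcal L\,I[\mathcal L>x]=\Pi(\eta).
\]
The guaranteed power does not exceed this average. Finally, $e_J=\mathcal I$ for the stated $J$.
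\end{proof}

\section{Asymptotic representation of the rank scores}
It remains to prove Proposition \ref{P}, whose assumptions are in force throughout this section. We embed the column space of $\mathbf Y$ in a slightly larger space with a well conditioned predictable basis, and then linearize the rank scores in that basis. A sequence is called predictable if its $t$-th term is a function of $u_i$, $i<t$. All bounds are meant for large $n$, and the constants $C$ do not depend on $n$, $t$ or $\alpha$.

\subsection{Linear recurrences}
Let $U$ be the forward shift of sequences $\psi=(\psi_j)_{j\ge1}$. For a list $\Lambda=(\lambda_1,\ldots,\lambda_d)$ closed under conjugation, let $\mathcal R(\Lambda)$ be the $d$-dimensional space of real sequences annihilated by $\prod_i(U-\lambda_i)$. Put $\|\psi\|_N^2=\sum_{j\le N}\psi_j^2$ and $\|\psi\|^2=\sum_{j\ge1}\psi_j^2$. Parts (a) and (b) of the next lemma are inequalities of the Tur\'an and Nikolskii type.

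\begin{LEM}\label{L1}
Let $1\le d\le p+1$, and let $\Lambda$ depend on $n$, with all $|\lambda_i|\le1$. The following hold uniformly in $\psi\in\mathcal R(\Lambda)$.
\begin{itemize}
\item[(a)] For each fixed integer $l\ge1$, $\|\psi\|_n\le C\|\psi\|_{\lfloor n/l\rfloor}$.
\item[(b)] If all $n(1-|\lambda_i|)$ are bounded, then $\max_{j\le n}|\psi_j|\le Cn^{-1/2}\|\psi\|_n$.
\item[(c)] If all $n(1-|\lambda_i|)\to\infty$, then $(\sum_j|\psi_j|)^2+\sum_jj\psi_j^2=o(n)\|\psi\|^2$.
\item[(d)] If $G_n=\sup_\omega|\sum_{t=1}^nc_te^{\mathrm i\omega t}|=o(n)$, then
\[
\max_{0\le i<n}\Big|\sum_{j=1}^{n-i}c_{i+j}\psi_j\Big|=o(n^{1/2})\|\psi\|_n .
\]
\end{itemize}
\end{LEM}
\begin{proof}
Since $U-\lambda$ divides $U^m-\lambda^m$, the operator $\prod_i(U^m-\lambda_i^m)$ annihilates $\psi$ for every $m\ge1$. Thus
\begin{equation}\label{rec}
\psi_{j+dm}=\sum_{i=0}^{d-1}g_i\psi_{j+im},\qquad
\sum_i|g_i|\le\prod_i(1+|\lambda_i|^m)-1,\qquad |g_0|=\prod_i|\lambda_i|^m .
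\end{equation}

(a) Taking $j=1,\ldots,m$ gives $\|\psi\|_{(d+1)m}\le C\|\psi\|_{dm}$. With $m=\lfloor N/d\rfloor$, we can therefore enlarge any large $N$ by the factor $1+1/(2d)$ at the cost of a constant. A bounded number of such steps leads from $\lfloor n/l\rfloor$ to $n$.

(b) For $m\le n/(2d)$, the number $|g_0|$ is bounded away from zero. Solve (\ref{rec}) for its last term if $t>n/2$, and for its first term if $t\le n/2$. This gives $\psi_t^2\le C\sum_{i=1}^d\psi_{t\mp im}^2$, with all indices in $[1,n]$. Now average over $m\le n/(2d)$.

(c) Choose $m=o(n)$ with $\max_i|\lambda_i|^m\to0$. Then $\sum|g_i|\le\frac12$, and (\ref{rec}) gives $\|U^{kdm}\psi\|\le2^{-k}\|\psi\|$ for $k\ge0$. Summing over consecutive blocks of length $dm$ bounds both terms by $Cm\|\psi\|^2$.

(d) Fix $\epsilon>0$, and put $m=\lceil\epsilon n\rceil$ and $N=n-i$. If $N<2m$, the sum is at most $Cm^{1/2}\|\psi\|_n$ in absolute value. Otherwise consider the windows $\psi_{[k]}=(\psi_{k+1},\ldots,\psi_{k+m})^\top$, and define $c_{[k]}$ likewise. All but at most $2m$ indices $j\le N$ lie in exactly $m$ of the windows with $0\le k\le N-m$. Hence
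\[
\Big|\sum_{j=1}^Nc_{i+j}\psi_j-\frac1m\sum_{k=0}^{N-m}c_{[i+k]}^\top\psi_{[k]}\Big|\le Cm^{1/2}\|\psi\|_n .
\]
The $\psi_{[k]}$ lie in one subspace of $\mathbb R^m$ of dimension $d$; let $\mathbf P$ be the projection on it. By Parseval's identity, $\sum_k(\mathbf e^\top c_{[k]})^2\le G_n^2$ for each unit vector $\mathbf e$. So $\sum_k\|\mathbf Pc_{[k]}\|^2\le dG_n^2$. Also $\sum_{k=0}^{N-m}\|\psi_{[k]}\|^2\le m\|\psi\|_n^2$. The Cauchy--Schwarz inequality now gives
\[
\Big|\sum_{j=1}^Nc_{i+j}\psi_j\Big|\le\big(Cm^{1/2}+(d/m)^{1/2}G_n\big)\|\psi\|_n .
\]
Divide by $n^{1/2}$, let $n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\subsection{The space of lagged observations}
We need a bound for small ball probabilities. The Frobenius norm is denoted by $\|\cdot\|_F$.
\begin{LEM}\label{L2}
Let $\mathbf u=(u_1,\ldots,u_N)^\top$. For every matrix $\mathbf M\neq\mathbf 0$, vector $\mathbf a$ and $r>0$,
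\[
P(\|\mathbf a+\mathbf M\mathbf u\|\le r)\le3r\,\mathcal I^{1/2}/\|\mathbf M\|_F .
\]
\end{LEM}
\begin{proof}
The map $g(\mathbf x)=\mathbf x(r^2+\|\mathbf x\|^2)^{-1/2}$ satisfies $\|g\|\le1$. Its Jacobian $Dg$ is symmetric, with eigenvalues at least $r^2(r^2+\|\mathbf x\|^2)^{-3/2}$. This exceeds $1/(3r)$ for $\|\mathbf x\|\le r$. Put $\boldsymbol\ell=(\ell(u_1),\ldots,\ell(u_N))^\top$. Integration by parts in each coordinate gives
\[
\E\,\mathrm{tr}\big[\mathbf M^\top Dg(\mathbf a+\mathbf M\mathbf u)\mathbf M\big]
=\E\big[g(\mathbf a+\mathbf M\mathbf u)^\top\mathbf M\boldsymbol\ell\big]\le\mathcal I^{1/2}\|\mathbf M\|_F .
\]
The left side is at least $\|\mathbf M\|_F^2\,P(\|\mathbf a+\mathbf M\mathbf u\|\le r)/(3r)$.
\end{proof}

\begin{LEM}\label{L3}
There are a fixed $k\le2p+1$ and predictable vectors $\z_t=\z_{nt}\in\mathbb R^k$ with first coordinate $1$, such that the matrix $\Z$ with rows $\z_1^\top,\ldots,\z_n^\top$ has the following properties.
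\begin{itemize}
\item[(Z1)] The column space of $\Z$ contains that of $\mathbf Y$.
\item[(Z2)] $n^{-1}\sum_t\E\|\z_t\|^2=O(1)$, and
\[
\lim_{K\to\infty}\limsup_nn^{-1}\sum_t\E\|\z_t\|^2I[\|\z_t\|>K]=0 .
\]
\item[(Z3)] $1/\lambda_{\min}(n^{-1}\Z^\top\Z)=O_p(1)$.
\item[(Z4)] $n^{-1}\sum_tc_t\z_t=o_p(1)$.
\end{itemize}
\end{LEM}
\begin{proof}
Split $\Lambda=(\lambda_{n1},\ldots,\lambda_{np})$ into $\Lambda'$ and $\Lambda''$, according to whether $\lim n(1-|\lambda_{ni}|)$ is finite or infinite. Either list may be empty. For large $n$ they are disjoint and closed under conjugation. So each $\psi\in\mathcal R(\Lambda)$ is uniquely $\psi'+\psi''$, with $\psi'\in\mathcal R(\Lambda')$ and $\psi''\in\mathcal R(\Lambda'')$. By Lemma \ref{L1}(b) and (c),
\[
\Big|\sum_{j\le n}\psi_j'\psi_j''\Big|=o(1)\|\psi'\|_n\|\psi''\|,\qquad\|\psi''\|_n=(1-o(1))\|\psi''\| .
\]
Consequently
\begin{equation}\label{split}
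\|\psi''\|\le2\|\psi\|_n .
\end{equation}
Define
\[
w_t(\psi)=\sum_{j=1}^{t-1}\psi_ju_{t-j},\qquad \tilde w_t(\psi)=\sum_{i\ge0}\psi''_{t+i}u_{-i}.
\]
Let $\mathcal N=\mathcal R(\Lambda',1)$, where the root $1$ is appended to $\Lambda'$. Choose a basis $h^{(1)}\equiv1,h^{(2)},\ldots$ of $\mathcal N$, orthonormal for the norm $n^{-1/2}\|\cdot\|_n$. Choose a basis $\psi^{(1)},\ldots,\psi^{(p)}$ of $\mathcal R(\Lambda)$, orthonormal for $\|\cdot\|_n$. The coordinates of $\z_t$ are the numbers $h_t^{(a)}$, followed by the $p$ variables $w_t(\psi^{(b)})+\tilde w_t(\psi^{(b)})$.

(Z1) For $1\le i\le p$ we have $y_{t-i}=\beta_0+\sum_{j\ge1}\psi_ju_{t-j}$, where $\sum\psi_jz^j=z^i/\Phi_n(z)$, so that $\psi\in\mathcal R(\Lambda)$. Therefore
\[
y_{t-i}-w_t(\psi)-\tilde w_t(\psi)=\beta_0+\sum_{j\ge0}\psi'_{t+j}u_{-j}.
\]
As a sequence in $t$, the right side almost surely belongs to $\mathcal N$.

(Z2) The $h_t^{(a)}$, $t\le n$, are uniformly bounded by Lemma \ref{L1}(b). If $\|\psi\|_n=1$, then (\ref{split}) and Lemma \ref{L1}(c) give
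\begin{equation}\label{rem}
n^{-1}\sum_t\E\tilde w_t^2(\psi)\le\sigma^2n^{-1}\sum_jj(\psi_j'')^2\to0 .
\end{equation}
Given $\epsilon>0$, write $u_t$ as the sum of a bounded centered variable and a centered variable with variance below $\epsilon$. Correspondingly, $w_t(\psi)$ is the sum of a variable with uniformly bounded fourth moment and a variable with second moment below $\epsilon$. This proves (Z2).

(Z3) We combine blocking with a net, in the manner of Simchowitz et al.\ (2018). Let $K\ge1$. By (Z2), the event $\|\Z\|_F\le Kn^{1/2}$ has probability at least $1-C/K^2$. For a unit vector $\bt$, let $\bt_2$ consist of its last $p$ coordinates. If $\|\bt_2\|\le1/(4K)$, then on this event
\[
\|\Z\bt\|\ge n^{1/2}(\sqrt{15}-1)/4>n^{1/2}/2 .
\]
Now fix $\bt$ with $\|\bt_2\|>1/(4K)$. Let $\psi=\sum_b\theta_{2b}\psi^{(b)}$, so that $\|\psi\|_n=\|\bt_2\|$. Take $k+1$ consecutive blocks of time of length $N=\lfloor n/(k+1)\rfloor$. The restriction of $\Z\bt$ to a block is $\mathbf a+\mathbf M\mathbf u$. Here $\mathbf u$ consists of the innovations in the block, $\mathbf a$ depends on earlier innovations, and $\mathbf M$ is strictly lower triangular with entries $\psi_{i-j}$, $i>j$. By Lemma \ref{L1}(a),
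\[
\|\mathbf M\|_F^2=\sum_{j<N}(N-j)\psi_j^2\ge\frac N2\|\psi\|^2_{\lfloor N/2\rfloor}\ge\frac n{CK^2}.
\]
Applying Lemma \ref{L2} conditionally in each block, we get
\[
P(\|\Z\bt\|\le2\epsilon n^{1/2})\le(CK\epsilon)^{k+1}.
\]
For $\epsilon<\frac14$, the unit sphere has an $(\epsilon/K)$-net with at most $(3K/\epsilon)^k$ points. Hence
\[
P\Big(\min_{\|\bt\|=1}\|\Z\bt\|\le\epsilon n^{1/2}\Big)\le C/K^2+(3K/\epsilon)^k(CK\epsilon)^{k+1},
\]
with $C$ free of $K$ and $\epsilon$. Choose first $K$ large and then $\epsilon$ small.

(Z4) The terms $\tilde w_t$ are negligible by (\ref{rem}). Next,
\[
\sum_tc_tw_t(\psi)=\sum_{i=1}^{n-1}u_i\sum_{j=1}^{n-i}c_{i+j}\psi_j .
\]
If $G_n=o(n)$, Lemma \ref{L1}(d) shows that the inner sums are uniformly $o(n^{1/2})$ for $\psi=\psi^{(b)}$, so the variance is $o(n^2)$. It also gives $\sum c_th_t^{(a)}=o(n)$. If instead $\Lambda'$ is empty, the inner sums are $o(n^{1/2})$ by Lemma \ref{L1}(c) and (\ref{split}). In this case $\mathcal N$ consists of the constants, and $\sum c_t=0$.
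\end{proof}

\subsection{Proof of Proposition \ref{P}}
By (Z1), $\|\mathbf H\mathbf c\|^2\le\mathbf c^\top\Z(\Z^\top\Z)^{-1}\Z^\top\mathbf c$. This is $o_p(n)$ by (Z3) and (Z4), which proves the second assertion.

For $0<\alpha<1$ put $q=F^{-1}(\alpha)$, $\bar\alpha=\alpha(1-\alpha)$, and
\[
\xi_t=I[u_t>q]-(1-\alpha),\qquad\Delta_t=I[u_t>q]-\hat a_t(\alpha),\qquad\W=n^{-1/2}\sum_t\z_t\xi_t .
\]
By predictability and (Z2), $\E\|\W\|^2\le C\bar\alpha$. Since $\int\xi_t\,dJ(\alpha)=J(F(u_t))$ almost surely, we have to show that
\begin{equation}\label{goal}
\int_0^1n^{-1/2}\sum_tc_t\Delta_t\ dJ(\alpha)=o_p(1).
\end{equation}

Under $\mathbf H_0$, the vector $(y_t-u_t)_{t=1}^n$ belongs to the column space of $\mathbf Y$. By complementary slackness in (\ref{LP}), this space contains a vector $\mathbf v$ such that
\[
\hat a_t(\alpha)=1\ \text{ if }\ u_t-q>v_t,\qquad \hat a_t(\alpha)=0\ \text{ if }\ u_t-q<v_t .
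\]
By (Z1), $\mathbf v=n^{-1/2}\Z\hat\bt$ for some $\hat\bt=\hat\bt(\alpha)$. Observe that
\begin{equation}\label{sign}
\Delta_t>0\ \Rightarrow\ 0<u_t-q\le v_t,\qquad\Delta_t<0\ \Rightarrow\ v_t\le u_t-q\le0 .
\end{equation}
The vector $(\Delta_t-\xi_t)_{t=1}^n$ is orthogonal to the columns of $\mathbf Y$, and so to $\mathbf v$ and $\mathbf 1$. Hence
\begin{equation}\label{orth}
\sum_t|\Delta_t||v_t|=\sum_t\Delta_tv_t=\hat\bt^\top\W,\qquad\Big|\sum_t\Delta_t\Big|=\Big|\sum_t\xi_t\Big|\le n^{1/2}\|\W\| .
\end{equation}

\medskip\noindent\emph{Step 1: a fixed $\alpha$.}
Let $D_t(\bt)=I[u_t\le q+n^{-1/2}\z_t^\top\bt]-I[u_t\le q]$. For predictable weights with $|g_t|\le C\|\z_t\|$ and for each $K$, we claim that
\begin{equation}\label{lin}
\sup_{\|\bt\|\le K}\Big|n^{-1/2}\sum_tg_tD_t(\bt)-f(q)\,n^{-1}\sum_tg_t\z_t^\top\bt\Big|=o_p(1).
\end{equation}
This remains true if the first indicator in $D_t$ is given any value in $[0,1]$ in the case of equality.

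The argument is the usual one for weighted residual processes; compare Koul and Ossiander (1994). We may take $g_t\ge0$. Fix $\bt$ and $\epsilon>0$, and put $\vartheta_t=n^{-1/2}(\z_t^\top\bt\pm\epsilon\|\z_t\|)$. By (Z2), $\max|\vartheta_t|=o_p(1)$. The density $f$ is bounded and continuous by (F1). So the sum
\[
n^{-1/2}\sum_tg_t\big(I[u_t\le q+\vartheta_t]-I[u_t\le q]\big)
\]
has the compensator $f(q)n^{-1/2}\sum g_t\vartheta_t+o_p(1)$. Its martingale part has conditional variance at most $C\max|\vartheta_t|\,n^{-1}\sum g_t^2=o_p(1)$, and is therefore $o_p(1)$ by Lenglart's inequality. The two sums with the signs $\pm$ enclose $n^{-1/2}\sum g_tD_t(\bt')$ for all $\|\bt'-\bt\|<\epsilon$, whatever values are assigned at equality. A finite covering of the ball bounds the left side of (\ref{lin}) by $C\epsilon n^{-1}\sum\|\z_t\|^2+o_p(1)$. This proves the claim.

If $\|\hat\bt\|>K$, put $\bt=K\hat\bt/\|\hat\bt\|$. Then $D_t(\bt)\z_t^\top\bt\le\Delta_t\z_t^\top\bt$ for every $t$, by monotonicity of the indicators. Sum over $t$, and use (\ref{orth}) and (\ref{lin}) with the coordinates of $\z_t$ as weights. On this event,
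\[
f(q)\lambda_{\min}(n^{-1}\Z^\top\Z)K^2\le K\|\W\|+o_p(1).
\]
Since $f(q)>0$, property (Z3) gives $\hat\bt=O_p(1)$. Now $\Delta_t=D_t(\hat\bt)$ up to the values at equality. By (\ref{lin}) with $g_t=c_t$ and by (Z4),
\begin{equation}\label{point}
n^{-1/2}\sum_tc_t\Delta_t=o_p(1)\qquad\text{for each }\alpha\in(0,1).
\end{equation}

\medskip\noindent\emph{Step 2: a bound for all $\alpha$.}
Given $\epsilon>0$, we construct events $\Omega_n$ with $\liminf P(\Omega_n)\ge1-\epsilon$ on which
\begin{equation}\label{count}
\sum_t|\Delta_t|\le C\big(n^{1/2}\|\W\|+\log n\big)\qquad\text{for all }\alpha\in(0,1).
\end{equation}
This bound replaces the customary conditions on the tails of $F$.

By (Z2) and (Z3), there are $K,\varrho>0$ such that, with probability at least $1-\epsilon$,
\[
n^{-1}\sum_t(\z_t^\top\mathbf e)^2I[\|\z_t\|\le K]\ge8\varrho^2\qquad\text{for all unit vectors }\mathbf e .
\]
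Put $\mathcal A_{\mathbf e}=\{t:\|\z_t\|\le K,\ \z_t^\top\mathbf e\ge2\varrho\}$. Call this set \emph{large} if it has at least $2\varrho^2n/K^2$ elements. On the above event, one of $\mathcal A_{\mathbf e}$ and $\mathcal A_{-\mathbf e}$ is large for each $\mathbf e$. Fix a finite symmetric $(\varrho/K)$-net $\mathcal E$ of the unit sphere.

For an interval $\mathcal J$, let $F(\mathcal J)=P(u_1\in\mathcal J)$. Let $N(\mathcal J)$ be the number of $t\in\{1,\ldots,n\}$ with $u_t\in\mathcal J$, and $N_{\mathbf e}(\mathcal J)$ the number of such $t$ in $\mathcal A_{\mathbf e}$. Membership in $\mathcal A_{\mathbf e}$ is predictable, so successive conditioning gives
\[
\E\exp\{N(\mathcal J)-2nF(\mathcal J)\}\le1,\qquad
\E\exp\{\tfrac12|\mathcal A_{\mathbf e}|F(\mathcal J)-N_{\mathbf e}(\mathcal J)\}\le1 .
\]
With probability $1-O(1/n)$, both exponents are at most $3\log n$ for all $\mathbf e\in\mathcal E$ and all intervals with end points among the $F^{-1}(i/n)$, $0\le i\le n$. Any interval lies between two such intervals, the inner one possibly empty, whose probabilities differ by at most $2/n$. Consequently
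\begin{equation}\label{NN}
N(\mathcal J)\le C\big(N_{\mathbf e}(\mathcal J)+\log n\big)
\end{equation}
for all intervals $\mathcal J$ and all $\mathbf e\in\mathcal E$ with $\mathcal A_{\mathbf e}$ large. Let $\Omega_n$ be the intersection of the two events just described with the event that the $u_t$ are distinct.

Fix an outcome in $\Omega_n$ and any $\alpha$. If $\hat\bt=\mathbf 0$, then $\sum|\Delta_t|\le1$ by (\ref{sign}). Otherwise put $\rho=\varrho n^{-1/2}\|\hat\bt\|$ and $M=n^{1/2}\|\W\|/\varrho$. By (\ref{orth}),
\begin{equation}\label{big}
\sum_{t:\,|v_t|\ge\rho}|\Delta_t|\le M .
\end{equation}
Let $\mathbf e\in\mathcal E$ be nearest to $\hat\bt/\|\hat\bt\|$. Then $v_t\ge\rho$ on $\mathcal A_{\mathbf e}$, and $v_t\le-\rho$ on $\mathcal A_{-\mathbf e}$.

Suppose that $\mathcal A_{\mathbf e}$ is large, and take $\mathcal J=(q,q+\rho)$. Each $t\in\mathcal A_{\mathbf e}$ with $u_t\in\mathcal J$ has $\Delta_t=1$, so (\ref{big}) gives $N_{\mathbf e}(\mathcal J)\le M$. By (\ref{sign}), $\Delta_t>0$ implies $v_t\ge\rho$ or $u_t\in\mathcal J$. Using (\ref{NN}), we obtain
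\[
\sum_t\Delta_t^+\le M+N(\mathcal J)\le C(M+\log n).
\]
If $\mathcal A_{-\mathbf e}$ is large, the same argument with $\mathcal J=(q-\rho,q]$ bounds $\sum\Delta_t^-$. By (\ref{orth}), the sums $\sum\Delta_t^+$ and $\sum\Delta_t^-$ differ by at most $n^{1/2}\|\W\|$. So (\ref{count}) holds in both cases.

\medskip\noindent\emph{Step 3: integration over $\alpha$.}
Put $X_n(\alpha)=I[\Omega_n]\,|n^{-1/2}\sum_tc_t\Delta_t|$. For fixed $\alpha$, this sequence is bounded in $L_2$ by (\ref{count}), and it tends to zero in probability by (\ref{point}). Hence $\E X_n(\alpha)\to0$.

The constraint $\sum\hat a_t(\alpha)=n(1-\alpha)$ gives $\E\sum|\Delta_t|\le2n\min(\alpha,1-\alpha)\le4n\bar\alpha$. Together with (\ref{count}), this yields
\[
\E X_n(\alpha)\le C\bar\alpha^{1/2}+Cn^{-1/2}\min(\log n,\,n\bar\alpha)\le C\big(\bar\alpha\log(1/\bar\alpha)\big)^{1/2}.
\]
To check the last inequality, note that the minimum is at most $(n\bar\alpha)^{1/2}$ if $n\bar\alpha\ge\log^2n$. In the opposite case it is at most $(n\bar\alpha\log n)^{1/2}$, and $\log n\le2\log(1/\bar\alpha)$.

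The final bound is integrable with respect to $dJ$, because $\delta<\frac12$ in (J). By dominated convergence, $\E\int X_n\,dJ\to0$. Since $\epsilon$ was arbitrary, (\ref{goal}) follows. \qed

\end{document}
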